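# Compressive spectral denoising: reaching the detectability threshold without the SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral embeddings are used in the hope that the leading eigenvectors of a data matrix keep its signal and discard its noise. The compressive algorithm of Ramasamy and Madhow approximates such an embedding without computing eigenvectors, but its guarantee concerns the observed matrix, noise included. We show that, with a corrected weighing function, a compressive embedding recovers the pairwise geometry of the *noiseless* matrix. It does so down to the threshold at which signal eigenvalues disappear into the noise, using $O(\log^2 n)$ matrix-vector products, for effective ranks from order $\log n$ to a small multiple of $n$. Near this threshold the eigenvectors are mostly noise, but the noise only adds a common offset to all squared distances. As an application, we recover the communities of a stochastic block model exactly, in nearly linear time, at any fixed margin above the Kesten–Stigum threshold. The number of communities may be a power of $n$, and it does not enter the running time.

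## 1 Introduction

Community detection, latent space modeling and principal component analysis share a working hypothesis: the data matrix is a structured signal plus noise, and its leading eigenvectors describe the signal. In a large network the signal may have too many components for us to compute one eigenvector for each. Ramasamy and Madhow [1] avoid this computation by applying a polynomial in the matrix to $O(\log n)$ random vectors. In this paper, we show that their shortcut works at the weakest signal strength for which outlying eigenvectors exist.

We observe a symmetric $n\times n$ matrix $S=M+W$. The signal $M=\sum_l\theta_l\mathbf u_l\mathbf u_l^T$ is unknown. The noise $W$ has independent entries, scaled so that its spectrum fills $[-2,2]$. We would like to embed the vertices using the rows of
$$E=[F(\theta_1)\mathbf u_1~\cdots~F(\theta_n)\mathbf u_n]$$
for a chosen weighing function $F$. When $M$ has fixed rank, an eigenvalue $\theta$ produces an outlying eigenvalue of $S$ precisely when $|\theta|>1$. The outlier lies near $\theta+1/\theta$, and its eigenvector has squared overlap $1-\theta^{-2}$ with the signal [2], [3].

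The main example is the stochastic block model. The vertices form $k$ communities of size $s=n/k$, and edges appear independently, with probability $p$ within communities and $q<p$ between them. Here
$$\theta=\frac{(p-q)s}{\sqrt{nq(1-q)}},\tag{1}$$
and $\theta=1$ is the large-degree form of the Kesten–Stigum, or detectability, threshold [4], [5].

Two difficulties arise when $k$ is large and $\theta$ is close to one. (a) The eigenvectors of $S$ are far from those of $M$, so an accurate embedding of $S$ need not be an accurate embedding of $M$. (b) Writing down $k$ eigenvectors takes $\Omega(nk)$ time, as does comparing every vertex with $k$ cluster centers. For a sparse graph, this can exceed the input size by a power of $n$.

**Approach and Contributions:** We ask whether the pairwise geometry of $E$ can be recovered down to $|\theta|=1$, at a cost independent of the rank of $M$. Theorem 1 shows that it can. For any signal of bounded norm whose rows have squared norm $O(k/n)$, with $\log n\ll k\ll n$, we recover every inner product between distinct rows of $E$ to within an arbitrarily small multiple of $k/n$.

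The result rests on two observations:

- When there are many outlying eigenvectors, the errors in different rows of the embedding are nearly orthogonal to each other and to the signal. They inflate the norms of the rows but hardly affect their inner products. The remaining distortion is a shrinkage that the weighing function can undo.
- The outlying eigenvectors are spread over the vertices. The polynomial therefore needs high accuracy only on the noise spectrum, and order $O(\log n)$ suffices.

To cluster a graph, we delete the edges whose endpoints have a small inner product and return the connected components. Theorem 2 and Corollary 3 show that this gives exact recovery, in nearly linear time, when
$$\theta\ge1+\epsilon,\qquad k\ge C_\epsilon\log n,\qquad (p-q)s\ge C_\epsilon\log n .$$
For bounded $\theta$, the two logarithmic conditions match the known information-theoretic requirements up to constants [6]. For $k\ll\sqrt n$, low-degree lower bounds suggest that no polynomial-time algorithm succeeds when $\theta<1$ [7]. Theorem 2 also allows unequal communities and requires no knowledge of $k$, $p$ or $q$.

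## 2 Related work

Filtering random vectors was proposed in [1], and independently for clustering in [8], [9]. The effect of the distance errors on clustering was left open in [8]. Consistency for block models was studied in [10], in a regime where the signal dominates the noise. Fast embeddings with worst-case clustering guarantees appear in [11], [12]. These require communities of small conductance, whereas communities near the threshold have conductance close to one.

We next turn to recovery thresholds. For fixed $k$, partial recovery above the Kesten–Stigum threshold was established in [13], [14], [15]. Chin, Mossel, Sohn and Wein [7] extended this to growing $k$ in polynomial time. They also showed that the threshold can be beaten when $k\gg\sqrt n$. It can be beaten for a single planted community as well, where the degrees are informative [16].

For exact recovery with growing $k$, semidefinite programming [6] and spectral methods [17], [18], [19] are known to succeed when $\theta$ exceeds a large constant or a power of $\log n$. Large communities in the presence of small ones are treated in [20]. We know of no earlier result that gives exact recovery at $\theta\ge1+\epsilon$ for growing $k$, or that reaches this threshold in nearly linear time when $k$ is a power of $n$.

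Our analysis uses several established ideas. Resolvent estimates in fixed directions are a standard route to outliers [21], and we prove ours by the expansion of [22]. Spiked matrices with growing rank or sparse noise are studied in [23], [24]. Deleting a row to create independence, and expanding eigenvectors in a Neumann series, come from entrywise perturbation theory [25], [26], which usually assumes a strong signal. El Karoui [27] showed that high-dimensional noise added to data points shifts their squared distances by a constant. Deleting dissimilar edges and taking components is familiar from correlation clustering [28].

The new technical ingredient is estimate (10) below. It determines every entry of a spectral filter on its natural scale $k/n$, at any fixed margin above the threshold, even when $k$ is a power of $n$.

## 3 Algorithm

We write $X_u$ for the $u$-th row of a matrix, $\|X\|$ for its spectral norm, and $\|X\|_{2,\infty}=\max_u\|X_u\|$. Note that $\|XY\|_{2,\infty}\le\|X\|_{2,\infty}\|Y\|$. Let $n\ge3$, $K\ge1$ and $S=M+W$, with $M$ and $W$ real and symmetric. We make two assumptions.

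**(A)** $M$ is deterministic, $\|M\|\le K$, and $\|M\|_{2,\infty}^2\le\ell$.

**(B)** The entries $W_{uv}$, $u\le v$, are independent and centered, with $|W_{uv}|\le\eta$. Their variances satisfy $\sum_v|\sigma_{uv}^2-1/n|\le\eta$ for every $u$.

There is no assumption on the rank of $M$; the number $n\ell$ plays that role. For a sparse random graph, $\eta^{-2}$ is of the order of the average degree. Our small parameter is
$$\tau=\max\Big\{\ell,\ \frac{\log n}{n\ell},\ \eta\log n\Big\}^{1/2}.\tag{2}$$

*Conventions:* The bound $K$, all weighing functions and all points $z$ in Section 3.2 are fixed. Implicit constants may depend on them. A statement holds *whp* if, for every fixed $\beta$, it fails with probability at most $n^{-\beta}$ once $\tau$ is small enough. Constants may also depend on $\beta$. We write $X=o(\ell)$ whp if $|X|\le\delta\ell$ whp for every fixed $\delta>0$, and similarly for other scales. For matrices, $O$ and $o$ refer to the spectral norm. All estimates are uniform over the inputs, so we may take union bounds over polynomially many of them.

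Small $\tau$ forces $n$ to be large, and (B) then forces $\eta\ge(2n)^{-1/2}$. Deleting one or two vertices therefore leaves a matrix that satisfies (A) and (B) with $2\eta$ in place of $\eta$. All our estimates apply to these minors.

*Concentration tools:* We use three published inequalities.

**(I1)** [29, Section 4.3] Let $W$ be symmetric with independent centered entries bounded by $\eta$, and let $\sigma^2=\max_u\sum_v\sigma_{uv}^2$. For each $a>0$ there is $c>0$ such that $\mathbb P(\|W\|\ge(2+a)\sigma+t)\le ne^{-ct^2/\eta^2}$ for all $t\ge0$.

**(I2)** [30] Let $\xi_i$ be independent centered random vectors of norm at most $b$. Put $Z=\|\sum_i\xi_i\|$ and $v=2b\,\mathbb EZ+\sup_{\|x\|=1}\sum_i\mathbb E\langle x,\xi_i\rangle^2$. Then $\mathbb P(|Z-\mathbb EZ|\ge t)\le2e^{-t^2/(2v+3bt)}$.

**(I3)** [31] Let $Z$ be a function of independent variables, and let $Z_i$ be its value after resampling variable $i$. Put $\mathcal V=\sum_i\mathbb E'|Z-Z_i|^2$, where $\mathbb E'$ averages over the resampling. Then $\|Z-\mathbb EZ\|_{L^r}\le C\sqrt r\,\|\mathcal V^{1/2}\|_{L^r}$ for $r\ge2$, with $C$ universal.

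By (I1),
$$\|W\|\le2+o(1)\ \text{ whp},\qquad(\mathbb E\|W\|^r)^{1/r}=O(1)\ \text{ for }r=\log n.\tag{3}$$
In particular, whp the spectra of $S$ and its minors lie in $\mathcal I=[-K-3,K+3]$.

From (I2) we obtain the following for any row $W_u$ and any deterministic real matrix $X$ with $n$ rows. Whp,
$$\|W_uX\|=\frac{\|X\|_F}{\sqrt n}+O\big(\tau\sqrt\ell\,\|X\|+\tau\|X\|_{2,\infty}\big).\tag{4}$$
To see this, put $x=\|X\|_{2,\infty}$ and $Z=\|W_uX\|$. Assumption (B) gives $|\mathbb EZ^2-\|X\|_F^2/n|\le\eta x^2$, and hence $\mathbb EZ\le2x$. So (I2) applies with $b=\eta x$ and $v\le\|X\|^2/n+5\eta x^2$. Whp, $|Z-\mathbb EZ|=O(\sqrt{v\log n}+b\log n)$. Integrating the tail gives $(\mathbb EZ^2)^{1/2}-\mathbb EZ=O(\sqrt v+b)$. Substituting (2) proves (4).

### 3.1 Correcting the weighing function

Let $\mu$ be the semicircle law on $[-2,2]$ and $m(z)=\int(z-t)^{-1}d\mu(t)$. Off $[-2,2]$ we have $z-m=1/m$ and $|m|<1$. Thus $m(\theta+1/\theta)=1/\theta$ for real $\theta$ with $|\theta|>1$.

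Let $\nu_\theta$ be the spectral measure, at the first coordinate, of the infinite tridiagonal matrix with diagonal $(\theta,0,0,\dots)$ and off-diagonal entries one. It is a probability measure, and
$$\int\frac{d\nu_\theta(t)}{z-t}=\frac1{z-m(z)-\theta}.$$
Off $[-2,2]$, this function has a pole only when $|\theta|>1$. The pole is at $\theta+1/\theta$ and has residue $1-\theta^{-2}$.

For a continuous function $\chi$, define $\overline\chi(\theta)=\int\chi\,d\nu_\theta$. If $\chi$ vanishes on $[-2,2]$, then
$$\overline\chi(\theta)=\begin{cases}(1-\theta^{-2})\,\chi(\theta+1/\theta),&|\theta|>1,\\0,&|\theta|\le1.\end{cases}\tag{5}$$

Let the desired weighing function $F$ be Lipschitz and vanish on $[-1-\epsilon,1+\epsilon]$, where $0<\epsilon\le1$. The function we apply to the data is
$$f(\lambda)=\frac{F(1/m(\lambda))}{\sqrt{1-m(\lambda)^2}}\quad(|\lambda|>2),\qquad f(\lambda)=0\quad(|\lambda|\le2).\tag{6}$$
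By (5), $\overline{f^2}=F^2$. The function $f$ is Lipschitz on $\mathcal I$ and vanishes for $|\lambda|\le2+2\gamma$, where $\gamma=\epsilon^2/(2+2\epsilon)$.

### 3.2 Fixed directions

Fix $z$ with $\operatorname{Im}z\ge10$, and put $G=(z-S)^{-1}$ and $\Gamma=(z-m(z)-M)^{-1}$. We show that, for deterministic real unit vectors $x,y$, whp
$$x^TGy=x^T\Gamma y+O(\tau).\tag{7}$$
The resolvent of any real symmetric matrix at $z$ has norm at most $1/10$. Write $\xi=Gx$ and $\zeta=Gy$. For a pair of indices $a,b$, let $H$ have ones in positions $(a,b)$ and $(b,a)$ and zeros elsewhere.

*Concentration:* Resampling $W_{ab}$ adds $tH$ to $S$, with $|t|\le2\eta$. The new resolvent is $\widehat G=G+tGHG+t^2GH\widehat GHG$. Thus $x^TGy$ changes by at most
$$|t|\big(|\xi_a\zeta_b|+|\xi_b\zeta_a|\big)+t^2\big(|\xi_a|+|\xi_b|\big).$$
The squares of the first terms sum to $O(\eta^2)$. For the second terms, we use
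$$\sum_b\mathbb E't^4\le4\eta^2\sum_b(W_{ab}^2+\sigma_{ab}^2)\le4\eta^2(\|W\|^2+2).$$
Hence $\mathcal V=O(\eta^2(1+\|W\|^2))$. By (I3) and (3), the $L^{\log n}$ norm of $x^T(G-\mathbb EG)y$ is $O(\eta\sqrt{\log n})=O(\tau)$. Markov's inequality gives the same bound whp.

*Expectation:* Put $t=W_{ab}$, and let $G_\circ$ be the resolvent with this noise entry set to zero. It is independent of $t$, and
$$G=G_\circ+tG_\circ HG=G_\circ+tG_\circ HG_\circ+t^2G_\circ HG_\circ HG.$$
The first identity shows that $|\zeta_a|+|\zeta_b|$ and $|(G_\circ y)_a|+|(G_\circ y)_b|$ agree within a factor of two. It also shows that
$$(G_\circ HG_\circ y)_b=(GHGy)_b+O\big(\eta(|\zeta_a|+|\zeta_b|)\big).$$
Multiply the second identity by $t$ and take expectations. Since $\mathbb Et=0$ and $\mathbb E|t|^3\le\eta\sigma_{ab}^2$,
$$\mathbb E[W_{ab}\zeta_b]=\sigma_{ab}^2\,\mathbb E\big[G_{bb}\zeta_a+\mathbf 1_{a\ne b}G_{ab}\zeta_b\big]+O\big(\eta\sigma_{ab}^2\,\mathbb E(|\zeta_a|+|\zeta_b|)\big).$$

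We multiply by $x_a$ and sum over $a,b$. The error terms total $O(\eta)$, because the symmetric matrix $(\sigma_{ab}^2)$ has row sums at most two. The terms containing $G_{ab}$ also total $O(\eta)$, because the symmetric matrix $(\sigma_{ab}^2|G_{ab}|)$ has row sums at most $(\sum_b\sigma_{ab}^4)^{1/2}\|G\|=O(\eta)$.

For the remaining terms, (B) gives $\sum_b\sigma_{ab}^2G_{bb}=\frac1n\operatorname{tr}G+O(\eta)$. Put $h=\frac1n\mathbb E\operatorname{tr}G$. Concentration of each $G_{bb}$ gives $\mathbb E|\frac1n\operatorname{tr}G-h|=O(\tau)$. Since $x,y$ were arbitrary, $\mathbb E[WG]=h\,\mathbb EG+O(\tau)$. The identity $(z-M)G=I+WG$ now yields
$$\mathbb EG=(z-h-M)^{-1}+O(\tau).$$

Take normalized traces. The rows of $M$ have norm at most $\sqrt\ell\le\tau$, so $h=1/(z-h)+O(\tau)$. Both $h$ and $m(z)$ lie in the disk of radius $1/10$, on which $w\mapsto1/(z-w)$ has Lipschitz constant at most $1/81$. As $m(z)$ is a fixed point of this map, $h=m(z)+O(\tau)$. This proves (7).

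*Continuous functions:* The functions $t\mapsto(z-t)^{-1}$ with $\operatorname{Im}z\ge10$ span a dense subspace of $C(\mathcal I)$. Indeed, a measure that annihilates them has vanishing Cauchy transform off $\mathcal I$, by analyticity, and so has vanishing moments. Approximating by a finite combination of these functions, we obtain, for every fixed continuous $\chi$, whp
$$x^T\chi(S)y=x^T\overline\chi(M)y+o(1).\tag{8}$$

### 3.3 Outlying eigenvectors are spread out

Let $P$ project onto the eigenvectors of $S$ with $|\lambda|>2+\gamma$. We show that whp
$$\|P\|_{2,\infty}=O(\sqrt\ell).\tag{9}$$

By (3), we may assume $\|W\|\le2+\gamma/4$. On the circle $|z|=2+\gamma/2$, the resolvents of $W$ and its minors have norm at most $4/\gamma$. For $z$ on this circle, put $X=(z-W)^{-1}M$.

Fix a vertex $u$. Let $W'$ be the minor without $u$, and let $w$ be column $u$ of $W$ without its diagonal entry. A subscript $-u$ denotes deletion of row $u$. The matrix $Y=(z-W')^{-1}M_{-u}$ is independent of $w$; we set it to zero if the inverse does not exist. Block elimination in $(z-W)X=M$ gives
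$$X_{-u}=Y+(z-W')^{-1}wX_u,\qquad X_u=\big((z-W)^{-1}\big)_{uu}\,(M_u+w^TY).$$
The first identity implies $\|Y\|_{2,\infty}=O(\|X\|_{2,\infty})$. We also have $\|Y\|=O(1)$ and $\|Y\|_F=O(\sqrt{n\ell})$.

Apply (4), conditionally on $W'$, to the real and imaginary parts of $Y$. The second identity then gives, whp for all $u$,
$$\|X_u\|\le C\sqrt\ell+C\tau\|X\|_{2,\infty}.$$
For small $\tau$, it follows that $\|X\|_{2,\infty}=O(\sqrt\ell)$. This holds simultaneously at $n$ equally spaced points of the circle. It extends to the whole circle because $\|dX/dz\|=O(1)$. Cauchy's formula gives
$$\|W^jM\|_{2,\infty}\le C(2+\gamma/2)^j\sqrt\ell\qquad\text{for all }j\ge0.$$

Write $P=VV^T$, where $V$ has orthonormal columns and $SV=V\Lambda$ with $\Lambda$ diagonal. Iterating $V=(WV+MV)\Lambda^{-1}$ gives $V=\sum_{j\ge0}W^jMV\Lambda^{-j-1}$. Since $\|\Lambda^{-1}\|\le1/(2+\gamma)$, summing the series proves (9).

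### 3.4 Pairwise inner products

Let $\phi\ge0$ be Lipschitz on $\mathcal I$ and vanish for $|\lambda|\le2+2\gamma$. Put $\psi=m^2\phi$, taken to be zero on $[-2,2]$. By (9), the entries of $\phi(S)$ are $O(\ell)$, so the $o(1)$ error in (8) is too coarse to describe them. We show that whp, for all $u,v$,
$$\phi(S)_{uv}=\overline\phi(M)_{uv}+\mathbf 1_{u=v}\,\tfrac1n\operatorname{tr}\psi(S)+o(\ell).\tag{10}$$

Fix $T=\{u,v\}$, allowing $u=v$. All estimates in this subsection hold whp. Write
$$S=\begin{bmatrix}S_{TT}&B^T\\B&S'\end{bmatrix},\qquad S'=M'+W'.$$
Column $u$ of $B$ is $a_u+w_u$, where $a_u$ is deterministic with $\|a_u\|\le\sqrt\ell$, and $w_u$ is noise. The columns of $B$ and the minor $S'$ are mutually independent. Also, $S_{TT}=O(\tau)$.

Let $P'$ project onto the eigenvectors of $S'$ with $|\lambda|>2+\gamma$, and let $Q'=I-P'$. Applying (9) to $S'$, and then (4) conditionally on $S'$, gives
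$$\|P'\|_{2,\infty},\quad\|P'w_u\|,\quad\|P'w_v\|,\quad\|P'B\|\ =\ O(\sqrt\ell).\tag{11}$$

*Step 1: Moments seen by the deleted vertices.* For fixed $z$ with $\operatorname{Im}z\ge10$, we have $\Gamma=mI+m\Gamma M$. Hence (7) and (A) give $G_{TT}=mI+O(\tau)$. The Schur complement formula reads
$$(G_{TT})^{-1}=zI-S_{TT}-B^T(z-S')^{-1}B,$$
so $B^T(z-S')^{-1}B=mI+O(\tau)$.

Since $\|B\|=O(1)$, the density argument of Section 3.2 gives $B^T(S')^jB=c_jI+o(1)$ for each fixed $j$, where $c_j=\int t^jd\mu$. By (11), inserting $Q'$ changes the left side by $O(\ell)$. Therefore
$$B^T(S')^jQ'B=c_jI+o(1).\tag{12}$$

*Step 2: Solving for the deleted coordinates.* Let $V$ now contain the orthonormal eigenvectors of $S$ with $|\lambda|\ge2+2\gamma$, and let $\Lambda$ contain their eigenvalues. Split the rows of $V$ into $V_T$ and $V'$. Then
$$V_T\Lambda=S_{TT}V_T+B^TV',\qquad V'\Lambda=BV_T+S'V'.$$
Multiplying the second equation by $Q'$ and iterating gives
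$$B^TQ'V'=\sum_{j\ge0}\big(B^T(S')^jQ'B\big)V_T\Lambda^{-j-1}.$$
Term $j$ has norm at most $C\big(\frac{2+\gamma}{2+2\gamma}\big)^j\|V_T\|$. The same bound holds with $c_jI$ in place of the bracket. We may therefore truncate at a large fixed index and apply (12) to the remaining terms. Since $m(\lambda)=\sum_jc_j\lambda^{-j-1}$, this gives
$$B^TQ'V'=V_T\,m(\Lambda)+o(\|V_T\|).$$

Substitute this into the first eigenvector equation, and use $\lambda-m=1/m$ and $|m|<1$:
$$V_T=B^TP'V'\,m(\Lambda)+o(\|V_T\|).\tag{13}$$
By (11), the first term on the right is $O(\sqrt\ell)$. Thus $\|V_T\|=O(\sqrt\ell)$, and the error in (13) is $o(\sqrt\ell)$.

*Step 3: Passing to the minor.* Let $N=\left[\begin{smallmatrix}0\\P'\end{smallmatrix}\right]$. We have $\phi(S)_{TT}=V_T\phi(\Lambda)V_T^T$ and $\psi(S)=V\psi(\Lambda)V^T$. So (13) gives
$$\phi(S)_{TT}=(P'B)^T\,N^T\psi(S)N\,(P'B)+o(\ell).$$
Now
$$SN-NS'=\begin{bmatrix}B^TP'\\0\end{bmatrix}=O(\sqrt\ell).$$
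Telescoping gives $S^jN-N(S')^j=O(\sqrt\ell)$ for each fixed $j$. Uniform approximation of $\psi$ by polynomials then gives $\psi(S)N-N\psi(S')=o(1)$. Put $\Psi=\psi(S')$, so that $\Psi=P'\Psi P'$. We conclude that
$$\phi(S)_{TT}=B^T\Psi B+o(\ell).\tag{14}$$
The matrix $\Psi$ is independent of $B$.

*Step 4: The noise terms.* By (11), any vector $x$ with $\|P'x\|=O(\sqrt\ell)$ satisfies $\|\Psi x\|=O(\sqrt\ell)$ and $\|\Psi x\|_\infty=O(\ell)$. If $\Psi x$ is independent of $w_v$, then (4) gives
$$|w_v^T\Psi x|=O\big(\sqrt{\ell/n}+\tau\ell\big)=O(\tau\ell).$$
This bounds $w_v^T\Psi a_u$ and, symmetrically, $w_u^T\Psi a_v$. When $u\ne v$, it also bounds $w_v^T\Psi w_u$.

When $u=v$, we apply (4) to $\Psi^{1/2}$, whose rows have norm $O(\sqrt\ell)$. Squaring gives
$$w_u^T\Psi w_u=\tfrac1n\operatorname{tr}\Psi+O(\tau\ell).$$
The eigenvalues of $S'$ interlace those of $S$, and $\psi$ has bounded variation. Hence $\operatorname{tr}\Psi=\operatorname{tr}\psi(S)+O(1)$. As $1/n=o(\ell)$, this gives the diagonal term in (10).

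*Step 5: The signal term.* Applying (8) to the minor gives $a_u^T\Psi a_v=a_u^T\overline\psi(M')a_v+o(\ell)$. Let $M^\circ$ be $M'$ padded with zero rows and columns on $T$. Since $\overline\psi(0)=0$,
$$a_u^T\overline\psi(M')a_v=\big(M\overline\psi(M^\circ)M\big)_{uv}.$$
We have $\|M-M^\circ\|\le2\sqrt\ell$, so polynomial approximation gives $\overline\psi(M^\circ)=\overline\psi(M)+o(1)$. By (A), the signal term is therefore $(M\overline\psi(M)M)_{uv}+o(\ell)$. Finally, (5) shows that $\theta^2\overline\psi(\theta)=\overline\phi(\theta)$. This proves (10).

*The diagonal offset:* Averaging the diagonal entries in (10) gives
$$\tfrac1n\operatorname{tr}\big((1-m^2)\phi\big)(S)=\tfrac1n\operatorname{tr}\overline\phi(M)+o(\ell).$$
Take $\phi=m^2f^2/(1-m^2)$, for which $\overline\phi(\theta)=F(\theta)^2/(\theta^2-1)$ when $|\theta|>1$. This evaluates $\frac1n\operatorname{tr}(m^2f^2)(S)$. Applying (10) once more, with $\phi=f^2$, we obtain
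$$\big(f(S)^2\big)_{uv}=\langle E_u,E_v\rangle+\kappa\mathbf 1_{u=v}+o(\ell),\qquad\kappa=\frac1n\sum_{|\theta_l|>1}\frac{F(\theta_l)^2}{\theta_l^2-1}.\tag{15}$$

### 3.5 Choosing the polynomial approximation

The rows of $f(S)$ have norm $O(\sqrt\ell)$. The general bound of [1] would require a uniform approximation error below this scale, which for a Lipschitz function can take order $\ell^{-1/2}$. By (9), such accuracy is needed only near the noise spectrum. We achieve it by combining the cascading idea of [1] with the majority polynomial used for amplification in [32].

Fix $\delta_0>0$, and choose a polynomial $p_0$ with $|p_0-f|\le\delta_0$ on $\mathcal I$. Choose a polynomial $p_1:\mathcal I\to[0,1]$ that is at most $1/4$ for $|\lambda|\le2+\gamma$ and at least $3/4$ for $|\lambda|\ge2+2\gamma$. Neither polynomial depends on $n$. With $b=\lceil8\log n\rceil$, set
$$\widetilde f_L=p_0\sum_{j>b/2}\binom bj\,p_1^j(1-p_1)^{b-j}.\tag{16}$$
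Its order is $L=O(\log n)$.

The sum in (16) lies in $[0,1]$. By Hoeffding's inequality, it is at most $1/n$ for $|\lambda|\le2+\gamma$ and at least $1-1/n$ for $|\lambda|\ge2+2\gamma$. Hence $|\widetilde f_L-f|\le\delta_0/n$ for $|\lambda|\le2+\gamma$, and $|\widetilde f_L-f|\le\delta_0+O(1/n)$ on the rest of $\mathcal I$. By (9), whp
$$\|\widetilde f_L(S)-f(S)\|_{2,\infty}\le\frac{\delta_0}n+\big(\delta_0+O(1/n)\big)\|P\|_{2,\infty}\le C\delta_0\sqrt\ell,\tag{17}$$
where $C$ does not depend on $\delta_0$.

> **Algorithm 1: DenoisedEmbed**$(S,F)$
>
> 1. Form $f$ by (6) and $\widetilde f_L$ by (16).
> 2. Draw an $n\times d$ matrix $\Omega$ with independent uniform entries in $\{\pm1/\sqrt d\}$, where $d=\Theta(\delta_0^{-2}\log n)$.
> 3. Return $\widetilde E=\widetilde f_L(S)\Omega$, evaluated by Horner's rule.

### 3.6 Performance guarantees

We apply the Johnson–Lindenstrauss lemma [33] to the rows of $\widetilde f_L(S)$ together with the origin. For any fixed $\beta$ and a suitable constant in $d$, multiplication by $\Omega$ preserves all their squared distances within a factor $1\pm\delta_0$, with probability at least $1-n^{-\beta}$. By polarization, each inner product changes by $O(\delta_0\ell)$.

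By (17), replacing $f$ with $\widetilde f_L$ also changes each inner product by $O(\delta_0\ell)$. Combining these bounds with (15), and taking $\delta_0$ small, proves our first result.

**Theorem 1.** *Fix $K\ge1$, $\epsilon\in(0,1]$, $\delta,\beta>0$, and a Lipschitz function $F$ that vanishes on $[-1-\epsilon,1+\epsilon]$. There are $\tau_0>0$ and choices $L,d=O(\log n)$ with the following property. If (A) and (B) hold with $\tau\le\tau_0$, then with probability at least $1-n^{-\beta}$ the output of Algorithm 1 satisfies*
$$\big|\langle\widetilde E_u,\widetilde E_v\rangle-\langle E_u,E_v\rangle-\kappa\mathbf 1_{u=v}\big|\le\delta\ell\qquad\text{for all }u,v.$$
*Here $E$ is the spectral embedding of the noiseless matrix $M$, and $\kappa$ is given by (15). In particular, for all $u\ne v$,*
$$\Big|\|\widetilde E_u-\widetilde E_v\|^2-2\kappa-\|E_u-E_v\|^2\Big|\le4\delta\ell.$$
*The algorithm uses $O(\log^2n)$ matrix-vector products, arranged in $O(\log n)$ passes over $S$, and $O(n\log^2n)$ further operations.*

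## 4 Application to graph clustering

Consider a block model with communities of sizes $s_1,\dots,s_k$ and edge probabilities $0<q<p\le1$. Let $A$ be its adjacency matrix and $\mathcal T$ its number of edges. Define
$$\Delta=nq(1-q),\qquad s_*=\frac{\sqrt\Delta}{p-q}.$$
By (1), $s_*$ is the community size at the threshold.

Fix $\epsilon\in(0,1]$ and $K\ge2$, and call a community *large* if $s_a\ge(1+\epsilon)s_*$. We assume that a large community exists and that
$$\max_as_a\le Ks_*,\qquad\Delta\ge C_0\log^2n,\qquad s_*\le\frac n{C_0\log n}.\tag{18}$$
There may be any number of smaller communities. In this section, asymptotic notation refers to $C_0\to\infty$.

Let $F$ be zero below $1+\epsilon/4$, one above $1+\epsilon/2$, and linear in between. Let $J$ be the all-ones matrix.

> **Algorithm 2: Cluster**$(A)$
>
> 1. Put $\widehat q=\mathcal T/\binom n2$ and $S=\big(A-\widehat q(J-I)\big)/\sqrt{n\widehat q(1-\widehat q)}$.
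> 2. Compute $\widetilde E$ by Algorithm 1, with norm bound $5K$ and accuracy $\delta=\epsilon/(100K^3)$.
> 3. Put $R=\max_u\|\widetilde E_u\|^2$. Keep an edge $uv$ if $\langle\widetilde E_u,\widetilde E_v\rangle\ge\epsilon R/(5K)$.
> 4. Return the connected components of the remaining graph.

A product with $S$ takes $O(\mathcal T+n)$ operations, and testing an edge takes $O(\log n)$. The total cost is therefore $O((\mathcal T+n)\log^2n)$.

**Estimated parameters:** We have $0\le\mathbb E\widehat q-q\le K\sqrt\Delta/(n-1)$ and $\operatorname{Var}\mathcal T\le n\Delta$. Bernstein's inequality shows that whp
$$n|\widehat q-q|\le2K\sqrt\Delta.$$
Since $\widehat q$ has at most $n^2$ possible values, it suffices to analyze each deterministic value $q'$ in this range and take a union bound. Put $\Delta'=nq'(1-q')$, so that $\Delta'/\Delta=1+O(\Delta^{-1/2})$.

**Checking the assumptions:** Let $Z$ be the block diagonal matrix with an all-ones block for each community. With $q'$ in place of $\widehat q$, the mean of $S$ is
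$$M=\alpha(Z-I)+\alpha'(J-I),\qquad\alpha=\frac{1+o(1)}{s_*},\qquad|\alpha'|\le\frac{3K}n.$$
Its absolute row sums are at most $5K$, and its squared row norms are at most $\ell=3K/s_*$. Thus (A) holds with norm bound $5K$.

The noise entries are bounded by $1/\sqrt{\Delta'}$. Between communities, their variance is $\Delta/(n\Delta')$. Within a community it differs from this by at most $(p-q)/\Delta'$, and each row has at most $Ks_*$ such entries. The zero diagonal contributes $1/n$ to the sum in (B). So (B) holds with $\eta=O(\Delta^{-1/2})$. Since $s_*\ge\sqrt\Delta$, conditions (18) make $\tau$ arbitrarily small.

**The noiseless embedding:** Put $M_0=M-\alpha'J$. On the indicator vector of community $a$, its eigenvalue is $s_a/s_*+o(1)$. Its other eigenvalues are $o(1)$. Thus $F(M_0)^2$ is block diagonal, with a constant value $t_a\in[0,1/s_*]$ on block $a$. For a large community, $t_a=1/s_a\ge1/(Ks_*)$.

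The entries of $F(M)^2$ and $F(M_0)^2$ differ by $o(\ell)$. To see this, write $F(\theta)^2=\theta^2g(\theta)$ with $g$ continuous. Both matrices have squared row norms $O(\ell)$. Replacing $g$ by a polynomial with uniform error $\delta'$ therefore changes the entries by $O(\delta'\ell)$. For each fixed $j$,
$$M^j-M_0^j=\alpha'\sum_{i<j}M^iJM_0^{j-1-i}.$$
This has entries $O(1/n)=o(\ell)$, because $M$ and $M_0$ have bounded absolute row sums. As $\delta'$ is arbitrary, the claim follows.

**Testing the edges:** By Theorem 1, whp
$$\big|\langle\widetilde E_u,\widetilde E_v\rangle-\big(F(M_0)^2\big)_{uv}-\kappa\mathbf 1_{u=v}\big|\le\frac{\epsilon}{20K^2s_*}\qquad\text{for all }u,v.$$
Wherever $F(\theta)\ne0$, we have $\theta^2-1\ge\epsilon/2$. Hence $0\le\kappa\le(2+o(1))/(\epsilon s_*)$, and so $1/(2Ks_*)\le R\le4/(\epsilon s_*)$. The cutoff in Algorithm 2 therefore satisfies
$$\frac{\epsilon}{10K^2s_*}\le\frac{\epsilon R}{5K}\le\frac4{5Ks_*}.$$
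Inner products between communities are at most $\epsilon/(20K^2s_*)$, while those within a large community are at least $19/(20Ks_*)$. Thus every edge between communities is deleted, and every edge inside a large community is kept.

Finally, a large community has $ps_a\ge\sqrt\Delta\ge\sqrt{C_0}\log n$. By a union bound over cuts, it is disconnected with probability at most $\sum_{j\ge1}(ne^{-\sqrt\Delta/2})^j$. All large communities are therefore connected whp. We have proved the following.

**Theorem 2.** *For every $\epsilon\in(0,1]$, $K\ge2$ and $\beta>0$, there is $C_0$ with the following property. Suppose that (18) holds and that a large community exists. With probability at least $1-n^{-\beta}$, Algorithm 2 returns every community of size at least $(1+\epsilon)s_*$ exactly, and no returned component meets two communities. It takes $O((\mathcal T+n)\log^2n)$ operations and is not given $k$, $p$, $q$ or the community sizes.*

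## 5 Implementation considerations

**Removing the offset:** Clustering does not require the value of $\kappa$, but estimating distances does. Run Algorithm 1 a second time with $F(\theta)/|\theta|$ in place of $F$, taken to be zero at $\theta=0$. By Theorem 1, the mean squared row norm of the output is within $\delta\ell$ of
$$\frac1n\sum_{|\theta_l|>1}\frac{F(\theta_l)^2}{\theta_l^2}\Big(1+\frac1{\theta_l^2-1}\Big)=\kappa.$$
Subtracting twice this estimate recovers every noiseless squared distance to within $6\delta\ell$.

**Strong signals:** For equal communities with known parameters, the upper bound on signal strength can be removed. Let $q\le1/2$ and $D=(p-q)s$. Suppose that $\theta\ge1+\epsilon$ and $\min\{k,D\}\ge C_1\log n$ for a large constant $C_1$. Since $s=\theta s_*$ and $\Delta=D^2/\theta^2$, Theorem 2 applies with $K=2$ whenever $\theta\le2$. For larger $\theta$, it suffices to modify the graph so that $\theta=2$ and $D\ge\frac12C_1\log n$.

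First keep each edge independently with probability $r$, which changes $(p,q)$ to $(rp,rq)$. Decrease $r$ from one until either $\theta=2$ or $D=C_1\log n$. In the first case we are done.

In the second case, insert each missing edge independently with probability $\rho$. This multiplies $D$ by $1-\rho$ and changes $q$ to $q+\rho(1-q)$. At $\rho=1/2$ we have $\Delta\ge3n/16$. Since $n=ks\ge(C_1\log n)^2$, this gives $\theta^2\le4/3$. By continuity, some $\rho\le1/2$ gives $\theta=2$. The resulting graph has $O(n\log^2n)$ edges in expectation, and the insertions can be generated by sampling the gaps between them. This proves the following.

**Corollary 3.** *For every $\epsilon\in(0,1]$ and $\beta>0$, there is $C_1$ with the following property. Consider a block model with $k$ communities of size $s$ and known parameters $p>q$, $q\le1/2$. Suppose that*
$$(p-q)s\ge(1+\epsilon)\sqrt{nq(1-q)},\qquad k\ge C_1\log n,\qquad(p-q)s\ge C_1\log n.$$
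*Then the partition can be recovered exactly with probability at least $1-n^{-\beta}$, in expected time $O(\mathcal T\log^2n+n\log^4n)$.*

**Constants:** Our operation counts assume exact arithmetic. The constants depend on $\epsilon$, $K$, $F$, $\delta$ and $\beta$. We have not made them explicit or tested the algorithms numerically.

## 6 Conclusion

A compressive embedding recovers the pairwise geometry of a noiseless matrix at any fixed margin above the spectral threshold, even where the eigenvectors are mostly noise. Its cost is $O(\log^2n)$ matrix-vector products, however many eigenvectors contribute. For block models with many communities, testing only the edges of the graph turns this embedding into an exact recovery algorithm that reaches the Kesten–Stigum threshold in nearly linear time.

Our proof requires nearly homogeneous noise and, near the threshold, degrees of order at least $\log^2n$. We leave open whether a compressive non-backtracking embedding gives partial recovery in nearly linear time for graphs of bounded average degree with polynomially many communities.
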